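# Hiding Counts Can Help: The Limit Law of Functional EM with an Isotonic M-Step

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional EM algorithm of Moreno et al. fills in missing panel counts from the current mean function and then calls an existing estimator. One estimator they call is the isotonic pseudo-likelihood estimator. It does not maximize their Q-function, so EM theory does not say what the resulting loop computes. We show that the loop converges geometrically on every data set and from every start. After $O(\log n)$ iterations, its pointwise error multiplied by $n^{1/3}$ has a Chernoff limit with an explicit constant. No Poisson assumption is needed, and missingness may depend on the observation times. The constant shows that discarding long intervals can improve on the complete-data estimator, even when the discarded counts are accurate. For Poisson data, the best version of the loop hides each count from all later observation times, which is a form of temporal-difference learning. One further isotonic regression attains the limit that Wellner and Zhang derived for an infeasible surrogate of the maximum likelihood estimator.

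## 1. Introduction

Mobile health studies often ask participants, at random times, how many cigarettes they have smoked since the last prompt. Some answers are missing, and others are discarded because the interval is too long for reliable recall. Moreno et al. (2020a) estimate the mean function from such data with a simple wrapper: impute each missing count by an increment of the current estimate, refit with any complete-data method, and repeat.

Their theory treats refitting methods that maximize the Poisson likelihood of the increments. Their Appendix D.2 also wraps the pseudo-likelihood estimator, which is the isotonic regression of cumulative counts on time. This loop behaves differently, because an imputed count enters every later cumulative count of the same participant. The loop need not increase the likelihood, and in Section 4.3 we give a two-participant example in which it adds one event per iteration until it reaches the upper bound of the parameter set.

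We ask what this loop converges to, and what the missing counts cost. The cost can be negative. A cumulative count carries the noise of all earlier intervals, and imputation replaces some of that noise by an estimate pooled across participants. This suggests imputing counts that are not missing, so we analyze a family of loops that includes such deliberate hiding.

We have three main results. (1) The loop converges on every data set, although the usual ascent argument is unavailable. (2) We derive its pointwise limit distribution. To our knowledge this is the first such result for a mean function estimator with missing panel counts. (3) We find the best hiding scheme for Poisson data, and construct a computable estimator with the limit law conjectured for the nonparametric MLE (NPMLE).

## 2. Related Work

The isotonic estimator is due to Sun and Kalbfleisch (1995). Wellner and Zhang (2000) identified it as a pseudo-likelihood estimator and proved its Chernoff limit for complete data. For Poisson processes they also derived the limit of a "toy" estimator, which is one step of the iterative convex minorant algorithm started at the unknown truth. They conjectured that the NPMLE has the same limit. For missing counts, Moreno et al. (2020a) study consistency, and their revised paper (2020b) gives an $n^{-1/3}$ rate. Both versions assume a likelihood M-step, a start near the truth, and a small probability of missingness completely at random.

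**Isotonic Regression.** Groeneboom (1996, 2025) derives local limits for interval censoring estimators whose defining equations couple distant times. We borrow the idea that the coupling terms are smooth functionals and are therefore negligible. Our Lemma 1 is a local form of Marshall's (1970) lemma and of the sliding-window contraction of Yang and Barber (2019). The exponentially weighted norms are Bielecki's (1956) device for Volterra equations. Our main difficulty is that isotonic regression can pass errors backward in time, which breaks the Volterra structure.

**Imputation and Temporal Differences.** Alternating imputation with an estimating equation is the expectation-solution algorithm of Elashoff and Ryan (2004). Replacing part of an observed sum by its current estimate is the idea behind temporal-difference learning (Sutton, 1988). It can reduce variance (Cheikhi and Russo, 2023; Cheng and Weare, 2024), and it can diverge when combined with function approximation (Tsitsiklis and Van Roy, 1997). Meng and Xie (2014) discuss how estimators other than the MLE can deteriorate when given more data.

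## 3. Model

### 3.1. Complete Data

Let $N$ be a counting process on $[0,\tau]$ with $N(0)=0$ and mean function $\Lambda^*$. A participant has visits at times $0<T_1<\dots<T_K$. Put $T_0=0$ and $\Delta N_l=N(T_l)-N(T_{l-1})$, and define $\Delta\Lambda_l$ likewise. There are $n$ participants, and we usually omit their index $i$.

Let $\Theta$ be the set of nondecreasing right-continuous functions $\Lambda:[0,\tau]\to[0,U]$ with $\Lambda(0)=0$, where $U<\infty$. Given a response $y$ at every visit, let $\Pi y$ be the least squares fit from $\Theta$. This is the isotonic regression clipped to $[0,U]$, extended between visits as a step function. The pseudo-likelihood estimator is $\Pi$ applied to the responses $N(T_j)$.

### 3.2. Missing Data

Let $R_l=1$ if $\Delta N_l$ is available and $R_l=0$ otherwise. A *hiding scheme* is an array of weights $0\le w_{jl}\le R_l$, $l\le j$, specifying how much of count $l$ is used at visit $j$. We require $w_{ll}>0$ whenever some $w_{jl}>0$. Three schemes are of particular interest:

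- The complete-data estimator has $w_{jl}=1$.
- The wrapper of Moreno et al. has $w_{jl}=R_l$.
- The *one-step scheme* has $w_{jj}=R_j$ and $w_{jl}=0$ for $l<j$.

## 4. Imputation Algorithm

### 4.1. E-Step

Given $\Lambda\in\Theta$, the completed cumulative count at visit $j$ is
$$Y_j(\Lambda)=\sum_{l\le j}\big[w_{jl}\Delta N_l+(1-w_{jl})\Delta\Lambda_l\big].$$
In the one-step scheme with $R_j=1$, this is the temporal-difference target $\Lambda(T_{j-1})+\Delta N_j$.

### 4.2. M-Step

The M-step computes the pseudo-likelihood estimator from the completed counts. It requires one pass of the pool-adjacent-violators algorithm.

### 4.3. Algorithm

Choose any $\Lambda^{(0)}\in\Theta$, possibly using the data, and iterate
$$\Lambda^{(m+1)}=\Pi\,Y(\Lambda^{(m)}).\tag{1}$$

To see how this differs from EM, take $w_{jl}=R_l$ and a large $U$. Suppose two participants report counts 0 and 2 at time 1, and the second has a missing count at time 2. From the first iteration on, $\Lambda^{(m)}(1)=1$ and $\Lambda^{(m+1)}(2)=\min\{U,\Lambda^{(m)}(2)+1\}$. The estimate at time 2 therefore climbs to $U$. A likelihood M-step would leave the unobserved increment at its initial value.

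## 5. Theory

Sections 5.1 and 5.2 give the assumptions and a comparison lemma. Section 5.3 treats the population iteration. Section 5.4 contains the main result, Theorem 3, and Section 5.5 adds a final two-sided pass.

### 5.1. Assumptions

Let $\mu(B)=E\sum_j1_B(T_j)$. We write $E_t$ for expectation given that visit $j$ falls at time $t$, so that $E\sum_jX_j1_B(T_j)=\int_BE_t[X_j]\,d\mu(t)$. "Piecewise" means with finitely many pieces.

1. Participants are i.i.d., and $(K,T,R,w)$ is independent of $N$.
2. $K\le k_0$, and all visits lie in $[\tau_0,\tau]$ for some $\tau_0\ge0$. On this interval $\mu$ has a piecewise Lipschitz density $g$ bounded away from zero. The measure $E\sum_{l<j}\delta_{(T_l,T_j)}$ has a bounded density.
3. $\Lambda^*\in\Theta$ has a continuous derivative $\lambda\ge\lambda_0>0$ on $[\tau_0,\tau]$, and $EN(\tau)^4<\infty$.
4. The function $p(t)=E_t[w_{jj}]$ is piecewise Lipschitz, with $p\ge p_0>0$.
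5. Put $b_{jl}=w_{j,l+1}-w_{jl}$ for $1\le l<j$. Define the kernel $b$, which vanishes unless $\tau_0\le u\le t$, by
$$E_t\Big[\sum_{l<j}b_{jl}h(T_l)\Big]=\int b(t,u)h(u)\,du=:\mathcal Bh(t).$$
The total variation of $b(t,\cdot)$ is bounded uniformly in $t$.

The kernel is bounded by assumption 2. Missingness may depend on the whole visit schedule, so rules that discard long intervals are allowed.

For $h=\Lambda-\Lambda^*$, summation by parts gives
$$Y_j(\Lambda)=\Lambda^*(T_j)+\xi_j+(1-w_{jj})h(T_j)+\sum_{l<j}b_{jl}h(T_l),\tag{2}$$
where $\xi_j=\sum_{l\le j}w_{jl}(\Delta N_l-\Delta\Lambda^*_l)$.

### 5.2. A Norm and a Comparison Lemma

For a vector $x$ indexed by visits and an interval $I$, let $x(I)=n^{-1}\sum_{T_{ij}\in I}x_{ij}$. Let $\mu_n(I)$ be this quantity for $x\equiv1$. We identify a function with its values at the visits, and set
$$d=(\log n/n)^{3/7},\qquad \|x\|=\sup_I\frac{|x(I)|}{\mu_n(I)+d}.$$
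Note that $d=o(n^{-1/3})$.

**Lemma 1.** (Local Comparison) Let $f,f'$ be the clipped isotonic regressions of $y,y'$ with common positive weights $\omega$, and let $\delta\ge0$. For every interval $I$ there is an interval $I'$, possibly empty, such that
$$\big(\omega(f-f'-\delta)\big)(I)\le\big(\omega(y-y'-\delta)\big)(I').$$
The interval $I'$ extends beyond $I$ by at most one level set of $f$ on the left and one level set of $f'$ on the right. In particular, $\|\Pi y-\Pi y'\|\le\|y-y'\|$.

**Proof.** Appendix A.1.

### 5.3. Population Theory

The population response is
$$\bar Y_\Lambda(t)=E_t[Y_j(\Lambda)]=\Lambda^*(t)+(1-p(t))h(t)+\mathcal Bh(t).$$
It depends only on errors up to time $t$, but its isotonic regression can also depend on later errors. The next lemma bounds this effect using the past alone.

**Lemma 2.** (Causal Envelope) There are $\theta<1$ and $C$ such that, for all $\Lambda\in\Theta$ and $t\in[\tau_0,\tau]$, the quantity $e(t)=\theta|h(t)|+C\int_{\tau_0}^t|h|$ satisfies
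$$\bar Y_\Lambda(s)\le\Lambda^*(t)+e(t)\ \ (s\le t),\qquad \bar Y_\Lambda(s)\ge\Lambda^*(t)-e(t)\ \ (s\ge t),$$
for all $s\in[\tau_0,\tau]$ outside a fixed null set.

**Theorem 1.** (Population Convergence) Let $M(\Lambda)$ be the $L^2(\mu)$ projection of $\bar Y_\Lambda$ on $\Theta$. There are $\kappa<1$ and $C$ such that $\|M^m(\Lambda)-\Lambda^*\|_{L^\infty(\mu)}\le C\kappa^m$ for all $\Lambda\in\Theta$.

Both proofs are in Appendix A.2.

### 5.4. Sample Theory

Our first sample result is deterministic. It allows tied visit times and uses none of assumptions 1–5.

**Theorem 2.** (Convergence on Every Data Set) For every data set, hiding scheme and start, iteration (1) converges geometrically. If every distinct visit time has a visit with $w_{jj}>0$, the limit does not depend on the start.

**Proof.** Appendix B.

For the statistical error we compare with an oracle. Let $\Lambda^\circ$ be the clipped isotonic regression of $\Lambda^*(T_j)+\xi_j/p(T_j)$ with weights $p(T_j)$.

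**Proposition 1.** (Oracle Approximation) Under assumptions 1–5 there are $\kappa<1$ and $C$ such that, with probability tending to one, simultaneously for all starts and all $m$,
$$\|\Lambda^{(m)}-\Lambda^\circ\|\le C(\kappa^m+d).$$

**Proof.** Appendices C.1–C.3.

Let $\mathbb Z=\arg\max_u\{W(u)-u^2\}$ be Chernoff's variable, where $W$ is a two-sided Brownian motion.

**Theorem 3.** (Limit Distribution) Suppose assumptions 1–5 hold. Let $t_0\in(\tau_0,\tau)$ be a point where $g$, $p$ and $t\mapsto E_t[\xi_j^2]$ are continuous and positive. There is $C_0$ such that, for any starts and any $m_n\ge C_0\log n$, including $m_n=\infty$,
$$n^{1/3}\big(\Lambda^{(m_n)}(t_0)-\Lambda^*(t_0)\big)\ \xrightarrow{d}\ \Big(\frac{4\lambda(t_0)V(t_0)}{g(t_0)}\Big)^{1/3}\mathbb Z,$$
where
$$V(t)=\frac{E_t\big[\big(\sum_{l\le j}w_{jl}(\Delta N_l-\Delta\Lambda_l^*)\big)^2\big]}{(E_t[w_{jj}])^2}.$$

**Proof.** Appendix C.4.

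With $w\equiv1$ we get $V(t)=\operatorname{Var}N(t)$, which is the result of Wellner and Zhang. In general, only the most recent count enters the denominator of $V$. Earlier counts affect only the noise.

**Corollary 1.** (Optimal Hiding) For almost every $t$:

(a) With complete data, the one-step scheme has $V(t)=E_t[\operatorname{Var}(\Delta N_j\mid T)]$, the variance of a single increment.

(b) If $N$ is Poisson, every scheme has $V(t)\ge1/E_t[R_j/\Delta\Lambda_j^*]$. If also $\Delta\Lambda_j^*\ge c>0$ almost surely, equality holds for $w_{jj}=cR_j/\Delta\Lambda^*_j$ and $w_{jl}=0$, $l<j$.

**Proof.** Part (a) follows by substitution. In (b), independence of the increments gives $E_t[\xi_j^2]=E_t\sum_{l\le j}w_{jl}^2\Delta\Lambda^*_l\ge E_t[w_{jj}^2\Delta\Lambda_j^*]$. Cauchy–Schwarz gives $p(t)^2\le E_t[w_{jj}^2\Delta\Lambda_j^*]\,E_t[R_j/\Delta\Lambda^*_j]$. The stated weights give equality in both steps. ∎

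### 5.5. Extending to a Two-Sided Pass

The weights in Corollary 1(b) are unknown. Moreover, a count is informative about both ends of its interval, while a hiding scheme uses it only from the right end onward. One more isotonic regression addresses both points.

Suppose $\Delta\Lambda_l^*\ge c$ almost surely for a known $c>0$. Run (1) for $m_n\ge C_0\log n$ iterations on the first $\lceil\sqrt n\rceil$ participants to get $\check\Lambda$, and on the others to get $\hat\Lambda$. For the latter participants put
$$v_l=\frac{R_l}{\max(\Delta\check\Lambda_l,c)},\qquad v_{K+1}=0,\qquad\omega_j=v_j+v_{j+1}.$$
Let $\tilde\Lambda$ be the clipped isotonic regression, with weights $\omega_j$, of
$$\frac{v_j\big(\hat\Lambda(T_{j-1})+\Delta N_j\big)+v_{j+1}\big(\hat\Lambda(T_{j+1})-\Delta N_{j+1}\big)}{\omega_j},$$
omitting visits of weight zero.

**Theorem 4.** Suppose in addition that assumptions 1–5 hold and that $N$ is Poisson. Suppose the density $q$ of $E\sum_{l\ge2}R_l\delta_{(T_{l-1},T_l)}$ has uniformly bounded variation in each argument. Let
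$$H(t)=E_t\big[R_j/\Delta\Lambda_j^*+R_{j+1}/\Delta\Lambda_{j+1}^*\big],$$
where the second term is zero for $j=K$. If $g$ and $H$ are continuous at $t_0\in(\tau_0,\tau)$, then
$$n^{1/3}\big(\tilde\Lambda(t_0)-\Lambda^*(t_0)\big)\ \xrightarrow{d}\ \Big(\frac{4\lambda(t_0)}{g(t_0)H(t_0)}\Big)^{1/3}\mathbb Z .$$

**Proof.** Appendix D.

When $R\equiv1$, this is the limit of Wellner and Zhang's toy estimator.

## 6. Examples

The following are exact evaluations of $V$, not simulations. The variance of the limit law is proportional to $V^{2/3}$.

### 6.1. Counts Missing Completely at Random

Let $w_{jl}=R_l$, with each count missing independently with probability $\epsilon<1$. Then $p=1-\epsilon$, $b=0$, and
$$V(t)=\operatorname{Var}N(t)+\frac{\epsilon}{1-\epsilon}\,E_t\sum_{l\le j}\operatorname{Var}(\Delta N_l\mid T).$$
This kind of missingness never helps. For Poisson data, $V(t)=\Lambda^*(t)/(1-\epsilon)$.

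### 6.2. Discarding Long Intervals

Let the visits be $K\ge3$ independent uniform points on $[0,1]$, and let $N$ be Poisson with constant rate $\lambda$. The complete-data estimator has $V(t)=\lambda t$.

Now discard every interval longer than $\beta<1$ and take $w_{jl}=R_l$. Given a visit at $t$, the other $K-1$ visits are independent and uniform. Thus $p(t)=1$ for $t\le\beta$, $p(t)=1-(1-\beta)^{K-1}$ for $t>\beta$, and
$$b(t,u)=(K-1)(1-\beta)^{K-2}\big(1\{t-u\le\beta\}-1\{u\le\beta\}\big),\qquad 0\le u\le t.$$
So the assumptions hold.

For $t>\beta$, $E_t[\xi_j^2]$ is $\lambda$ times the expected length of the retained intervals in $(0,t]$. At length $\ell<t$, the first and last intervals each have density $(K-1)(1-\ell)^{K-2}$. The interior intervals have total density $(K-1)(K-2)(t-\ell)(1-\ell)^{K-3}$. Therefore
$$V(t)=\frac{\lambda(K-1)\int_0^\beta\ell\,[2(1-\ell)+(K-2)(t-\ell)](1-\ell)^{K-3}\,d\ell}{[1-(1-\beta)^{K-1}]^2}.$$

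As $\beta\downarrow0$, this tends to $\lambda\{2+(K-2)t\}/\{2(K-1)\}$, which is less than $\lambda t$ whenever $Kt>2$. So discarding almost all of the counts gives a smaller limiting variance than keeping them.

If $\beta=x/K$ and $K\to\infty$, then
$$\frac{V(t)}{\lambda t}\to\frac{1-(1+x)e^{-x}}{(1-e^{-x})^2}.$$
This is less than one for every $x>0$, because $1-x<e^{-x}$. The 24-hour rule of Moreno et al. (2020a) removed 5.7% of their intervals. At $e^{-x}=0.057$ the ratio is about 0.88.

The one-step scheme does much better and discards nothing. With complete data it has $p=1$, $b(t,u)=(K-1)(1-t+u)^{K-2}$ and
$$V(t)=\lambda\{1-(1-t)^K\}/K.$$
Its limiting variance is smaller than that of the pseudo-likelihood estimator by a factor of at least $(Kt)^{2/3}$.

## 7. Discussion

The isotonic wrapper is a temporal-difference method. It always converges, it has a tractable limit law, and it can be useful even when no count is missing.

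Our limit theorems hold the design and the hiding scheme fixed as $n$ grows. The constants in Proposition 1 deteriorate as $p_0\to0$, and lower-order terms may matter at the sample sizes of current studies. Section 6.2 is therefore a reason to use the one-step scheme rather than a reason to delete data. We have not treated spline M-steps or the AEE method used in the smoking analysis of Moreno et al. Theorem 4 attains the limit conjectured for the NPMLE, but it does not prove that conjecture.

## A. Proofs Related to Theorem 1

We use two standard facts about unclipped isotonic regression. First, its weighted partial sums are at most those of the data, with equality at the end of each level set. Second, its value at index $k$ is $\max_{a\le k}\min_{r\ge k}\operatorname{Av}_{[a,r]}y$, where Av denotes the weighted average.

### A.1. Proof of Lemma 1

If the left side is nonpositive, take $I'$ empty. Otherwise, trim $I$ until $f-f'-\delta$ is positive at both ends. Then extend it leftward to the start of the level set of $f$, and rightward to the end of the level set of $f'$. By monotonicity the added terms are positive. So the sum over the resulting interval $I'$ is at least the sum over $I$.

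On $I'$ we have $f>0$, so $f$ is at most its unclipped version. Since $I'$ begins at the start of a level set, $(\omega f)(I')\le(\omega y)(I')$. Similarly, $f'<U$ on $I'$ and $I'$ ends at the end of a level set of $f'$, so $(\omega f')(I')\ge(\omega y')(I')$. This proves the inequality.

For the last claim, take $\omega=1$ and $\delta=\|y-y'\|$. The right side is then at most $\delta d$. The same holds with $y$ and $y'$ exchanged. ∎

### A.2. Proofs of Lemma 2 and Theorem 1

For $s\le t$, write $\bar Y_\Lambda(s)=p(s)\Lambda^*(s)+(1-p(s))\Lambda(s)+\mathcal Bh(s)$. Monotonicity of $\Lambda$ and $\Lambda^*$ bounds this by $\Lambda^*(t)+(1-p_0)|h(t)|+C\int_{\tau_0}^t|h|$.

For $s\ge t$, let $c(s,u)$ be the $E_s$-mean of the weight $w_{jl}$ of the interval containing $u\le s$. Telescoping the $b_{jl}$ gives
$$c(s,u)=p(s)-\int_u^sb(s,u')\,du'\in[0,1].$$
Also $\bar Y_\Lambda(s)=\int_{(0,s]}c\,d\Lambda^*+\int_{(0,s]}(1-c)\,d\Lambda$. Drop the part of the second integral over $(t,s]$, which is nonnegative, and integrate by parts:
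$$\bar Y_\Lambda(s)\ge\Lambda^*(t)+(1-c(s,t))h(t)+\int_{\tau_0}^tb(s,u)h(u)\,du+\int_t^sc(s,u)\,d\Lambda^*(u).$$

Choose $\eta_0>0$ with $\eta_0\sup|b|\le p_0/2$. If $s-t\le\eta_0$, then $1-c(s,t)\le1-p_0/2$. Otherwise the last integral is at least $\kappa_0=\eta_0p_0\lambda_0/2$, and $\kappa_0\ge\kappa_0|h(t)|/U$. Lemma 2 follows with $\theta=\max(1-p_0/2,\,1-\kappa_0/U)$.

An isotonic regression at $t$ lies between the infimum of the responses on $s\ge t$ and their supremum on $s\le t$. Clipping does not increase its distance from $\Lambda^*(t)$. Hence $|M(\Lambda)-\Lambda^*|\le e$ almost everywhere. In the norm $\operatorname{ess\,sup}e^{-\gamma t}|h(t)|$, each step thus multiplies the error by at most $\theta+C/\gamma$. This is less than one for large $\gamma$, which proves Theorem 1. ∎

## B. Proof of Theorem 2

Index the distinct visit times by $k=1,2,\dots$, with multiplicities $n_k$. Write $f^m$ for the iterates and $x_s=f_s-f_{s-1}\ge0$, with $f_0=0$. The average response at time $k$ is
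$$y_k(f)=f_k+z_k-\sum_{s\le k}c_{ks}x_s\ge0 .$$
Here $z_k$ is the average of $\sum_lw_{jl}\Delta N_l$, and $c_{ks}\in[0,1]$ is the average weight of the interval containing step $s$. Define
$$C_{rs}=\sum_{k=s}^rn_kc_{ks},\qquad F_r^m=\sum_{k\le r}n_kf^m_k,\qquad P_r(f)=\sum_{k\le r}n_kz_k-\sum_{s\le r}C_{rs}x_s .$$
The partial-sum property gives
$$F_r^{m+1}\le F_r^m+P_r(f^m),\quad\text{with equality if }f_r^{m+1}<f_{r+1}^{m+1}.\tag{3}$$

**Flatness.** *Suppose $F_k^m$ and $F_r^m$ converge, and $\liminf_mP_s(f^m)>0$ for all $k<s<r$. Then $f^m$ is eventually constant on $(k,r]$.*

To see this, regard $F^m$ as a convex function of the cumulative multiplicity. Let $G^m\ge0$ be its largest distance below its chord between $k$ and $r$. If $G^{m+1}>0$, this distance is attained at a kink, where (3) is an equality. The chords converge, so $G^{m+1}\le\max(0,G^m-\delta)$ for some $\delta>0$ and all large $m$. Thus $G^m$ is eventually zero.

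**Induction.** Suppose $f^m_k\to\bar f_k$ geometrically for all $k<a$. Let $e_m$ denote geometrically decaying terms, which may change from line to line. We prove that $f_a^m$ converges geometrically.

By (3), $P_{a-1}(\bar f)\ge0$. If it is positive, equality in (3) at $r=a-1$ eventually fails. Then $f_a^m=f^m_{a-1}$ for large $m$, and we are done. So assume $P_{a-1}(\bar f)=0$.

For $r\ge a$, let $\Phi_r(u)$ be $P_r$ evaluated at the vector equal to $\bar f$ before $a$ and to $u$ from $a$ onward. It is affine with slope $-C_{ra}$, and
$$P_r(f^m)=\Phi_r(f_a^m)-\sum_{a<s\le r}C_{rs}x_s^m+e_m.\tag{4}$$
We have $\Phi_r(\bar f_{a-1})\ge0$, since otherwise (3) and (4) would send $F_r^m$ to $-\infty$. Let $u^*$ be the largest $u\in[\bar f_{a-1},U]$ with $\Phi_r(u)\ge0$ for all $r\ge a$. Call $r$ a *zero* if $\Phi_r(u^*)=0$.

Dropping the nonnegative terms $(1-c_{ks})x_s$ with $s>a$ from the responses, the max-min formula gives
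$$f_a^{m+1}\ge\min\Big\{U,\ f_a^m+\min_{r\ge a}\frac{\Phi_r(f_a^m)}{n_a+\dots+n_r}\Big\}-e_m.\tag{5}$$

Consider the property
$$f_a^m\ge u^*-e_m.\tag{6}$$
Let $r$ be a zero, and suppose that either $C_{ra}=0$ or (6) holds. Then (4) gives
$$P_r(f^m)\le-C_{ra}|f_a^m-u^*|-\sum_{a<s\le r}C_{rs}x^m_s+e_m.\tag{7}$$
By (3) and boundedness, $F_r^m$ converges and the subtracted terms tend to zero. The same holds at every earlier zero. Since $C_{ks}\le C_{rs}$, we also get $P_k(f^m)\to\Phi_k(u^*)$ for $a\le k\le r$. Flatness now shows:

(∗) *For large $m$, the only jumps of $f^m$ inside $[a,r]$ occur immediately after zeros.*

**Lower bound.** Suppose first that no $\Phi_r$ vanishes identically. Then there is $\delta>0$ with $\Phi_r(u)\ge\delta(u^*-u)$ for all $r$ and $0\le u\le u^*$. Also $C_{ra}\le n_a+\dots+n_r$. Hence (5) shows that $(u^*-f_a^m)_+$ contracts by a fixed factor, up to $e_m$. This proves (6).

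Otherwise, let $r$ be the first index with $\Phi_r\equiv0$. The earlier $\Phi_k$ are positive constants, so $r$ is the first zero. By (∗), $f^m$ is eventually constant on $[a,r]$. Then (3) and (7) give $f_a^{m+1}\le f_a^m+e_m$, so $f_a^m$ has a limit. If the limit is below $u^*$, then (5) gives $f_a^{m+1}\ge f_a^m-e_m$ for large $m$. The convergence is then geometric, and we are done. If the limit is at least $u^*$, summing the upper inequality gives (6).

**Upper bound.** Assume (6). If $u^*=U$ we are done. Otherwise, by maximality of $u^*$, there is a zero with $C_{ra}>0$. Let $r$ be the first such zero.

Let $k^*\le r$ be the first index with $c_{k^*a}>0$. Because $w_{jl}>0$ implies $w_{ll}>0$, some interval of positive weight contains step $a$ and ends at $k^*$. Hence $C_{rs}>0$ for $a\le s\le k^*$. Every zero before $r$ precedes $k^*$, so every jump allowed by (∗) has $C_{rs}>0$.

Thus (7) gives $P_r(f^m)\le-\delta(f^m_r-u^*)_++e_m$ for some $\delta>0$. By (3), the positive part of $\sum_{k=a}^rn_k(f_k^m-u^*)$ contracts by a fixed factor, up to $e_m$. Together with (6) and monotonicity, this shows that $f_a^m\to u^*$ geometrically. The induction is complete.

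If every $c_{aa}>0$, no $\Phi_r$ vanishes identically. Then $\bar f_a$ equals $\bar f_{a-1}$ if $P_{a-1}(\bar f)>0$, and equals $u^*$ otherwise. This recursion does not involve the start. ∎

## C. Proofs Related to Theorem 3

Put $\sigma=d^{2/3}$, so that $\log n/n=d\sigma^2$ and $\sigma^{3/2}=d$. Throughout, $h=\Lambda-\Lambda^*$ with $\Lambda\in\Theta$, so $|h|\le U$ and $\mathrm{TV}(h)\le2U$. We use summation by parts in the following form: for a finite signed measure $\nu$ and any $t^*\in I$,
$$\Big|\int_I\varphi\,d\nu\Big|\le\big(|\varphi(t^*)|+\mathrm{TV}_I(\varphi)\big)\sup_{I'\subset I}|\nu(I')|.\tag{8}$$

### C.1. Linearizing the E-Step

Let $w$ denote the vector of diagonal weights $w_{jj}$, and put
$$\nu_I(I')=\frac1n\sum_{T_{ij}\in I}\Big[\sum_{l<j}b_{ijl}1\{T_{il}\in I'\}-\int_{I'}b(T_{ij},u)\,du\Big].$$
With probability tending to one, the following hold for all intervals:

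- (E1) $|\mu_n(I)-\mu(I)|+|\xi(I)|\le d$. If $|I|\le d$, the bound improves to $Cd\sigma$.
- (E2) $|\mu_n(I)-\mu(I)|+|(w-p)(I)|\le Cd^2$ if $|I|\le d\sigma$.
- (E3) $|\nu_I(I')|\le Cd^2$ if $|I|\le d$ and $|I'|\le\sigma$.

Indeed, each quantity is an average of $n$ independent centered terms. Their variances are at most $C$ and $Cd$ in the two parts of (E1), and at most $Cd\sigma$ in (E2) and (E3). All terms except those in $\xi$ are bounded. For $\xi$, restrict each term to $\{N(\tau)\le n^{1/4}\}$. By the fourth moment condition, this changes no term with probability tending to one, and it shifts the mean by $O(n^{-3/4})$. Note that $n^{-3/4}\log n=o(d\sigma)$.

Bernstein's inequality and a union bound now give the claims for endpoints on a grid of mesh $n^{-3}$. With probability tending to one, no grid cell contains two visits. Passing to arbitrary endpoints then changes only a bounded number of terms, which is negligible.

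The rest of the proof of Proposition 1 is deterministic on this event, with $n$ large. By (E1), $\mu_n(I)+d\asymp|I|+d$ and $\|\xi\|\le C\sigma$.

Let $\zeta(h)=Y(\Lambda)-\bar Y_\Lambda-\xi$. We claim that, uniformly over $\Theta$,
$$\|\zeta(h)\|\le C(\sqrt\sigma\,\|h\|+d).\tag{9}$$

On an interval of length at most $d$, $h$ is within $Cd$ of a monotone function. Splitting at the sign change of that function, and adding over such intervals, gives
$$|h|(I)\le C(|I|+d)(\|h\|+d)\quad\text{for all }I.\tag{10}$$
Now fix $I$ with $|I|\le d$. By (2),
$$\zeta(h)(I)=\big((p-w)h\big)(I)+\int h\,d\nu_I .$$

For the first term, cut an interval of length $d$ containing $I$ into pieces with lengths in $[d\sigma/2,d\sigma]$. For the second, cut $[\tau_0,\tau]$ into pieces with lengths in $[\sigma/2,\sigma]$. Each piece has $\mu_n$-mass comparable to its length. Apply (8) on each piece, taking $t^*$ to be the visit where $|h|$ is smallest.

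In both cases, (10) bounds the sum of the $|h(t^*)|$ by $C(\|h\|+d)/\sigma$, and the variations sum to at most $2U$. So (E2) and (E3) give
$$|\zeta(h)(I)|\le Cd^2\big((\|h\|+d)/\sigma+1\big)\le Cd(\sqrt\sigma\,\|h\|+d).$$
Splitting longer intervals into pieces of length at most $d$ proves (9).

### C.2. Properties of the Oracle

Let $h^\circ=\Lambda^\circ-\Lambda^*$. The variational inequality defining the oracle is $\sum(\xi-ph^\circ)(f-\Lambda^\circ)\le0$ for all $f\in\Theta$. Equivalently,
$$\Lambda^\circ=\Pi\big(\Lambda^*+\xi+(1-p)h^\circ\big).\tag{11}$$

Apply Lemma 1 with weights $p$ to the responses $\Lambda^*+\xi/p$ and $\Lambda^*$, in both orders, first with $\delta=C\sigma$ and then with $\delta=0$. Use (E1), and remove the factor $p$ by (8). This gives
$$\|h^\circ\|\le C\sigma,\qquad\sup_I|h^\circ(I)|\le Cd.\tag{12}$$

For any $h$, the function $b(t,\cdot)h/g$ has uniformly bounded variation. By (E1) and (8), its integrals against $\mu$ and $\mu_n$ differ by at most $Cd$. A second use of (8), with $\varphi=b(t,\cdot)/g$, gives
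$$|\mathcal Bh(t)|\le Cd+C\sup_{I\subset[\tau_0,t]}|h(I)|.\tag{13}$$

### C.3. Proof of Proposition 1

A superscript $+$ denotes the next iterate.

**Step 1: level sets become short.** Let $f=\Pi\bar Y_\Lambda$. By Lemma 2 and the max-min formula, $|f-\Lambda^*|\le e$ at every visit. By Lemma 1 and (9), $\|\Lambda^+-f\|\le C\sqrt\sigma$.

Partition $[\tau_0,\tau]$ into cells with lengths in $[d/2,d]$. Averaging over the visits in the cell $I$ that contains $t$ gives
$$|h^+(t)|\le\theta|h(t)|+C\int_{\tau_0}^t|h|+C\sqrt\sigma+\mathrm{TV}_I(h)+\mathrm{TV}_I(h^+).$$
Integrate this against $e^{-\gamma t}dt$, with $\gamma$ large enough that $\theta+C/\gamma<1$. The variation terms contribute $O(d)$. Iterating, we get $\int_{\tau_0}^\tau|h^{(m)}|\le C(\kappa^m+\sqrt\sigma)$ for some $\kappa<1$.

If $\Lambda$ is constant on a subinterval of $[\tau_0,\tau]$ of length $\ell$, then $\int|h|\ge\lambda_0\ell^2/4$. So for each $\eta>0$ there is $m_1$, independent of $n$ and the start, such that all level sets of $\Lambda^{(m)}$ in $[\tau_0,\tau]$ are shorter than $\eta$ when $m\ge m_1$ and $n$ is large. The same holds for $\Lambda^\circ$, because (12) and averaging over cells give $\int|h^\circ|\le C\sigma$.

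**Step 2: contraction toward the oracle.** Let $x=\Lambda^{(m)}-\Lambda^\circ$ with $m\ge m_1$, and define
$$\|x\|_\gamma=\sup_I\frac{e^{-\gamma\sup I}\,|x(I)|}{\mu_n(I)+d}.$$
For fixed $\gamma$, this norm is equivalent to $\|\cdot\|$ uniformly in $n$. Until $\gamma$ and $\eta$ are chosen, the constants $C$ below do not depend on them.

By (11), the responses that produce $\Lambda^{(m+1)}$ and $\Lambda^\circ$ differ by
$$z=(1-p)x+\mathcal Bh+\zeta(h),\qquad h=x+h^\circ.$$
We bound the three terms on intervals with $|I|\le3\eta$.

*First term.* For small $\eta$, the interval $I$ contains at most one breakpoint of $p$. On $I$, write $1-p$ as a monotone step function with values in $[0,1-p_0]$, plus a function whose supremum and variation are at most $C\eta$. The step function is a nonnegative combination of indicators of intervals, with total coefficient at most $1-p_0$. Hence
$$\big|((1-p)x)(I)\big|\le(1-p_0+C\eta)\sup_{I'\subset I}|x(I')|.$$

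*Second term.* Cutting any $I'\subset[\tau_0,t]$ into pieces of length $d$ and one remainder gives $|x(I')|\le C(\gamma^{-1}+d)e^{\gamma t}\|x\|_\gamma$. By (12) and (13),
$$|\mathcal Bh(t)|\le C(\gamma^{-1}+d)e^{\gamma t}\|x\|_\gamma+Cd.$$

*Third term.* By (9) and (12), $\|\zeta(h)\|\le o(1)\|x\|_\gamma+Cd$.

Together these give $|z(I)|\le Ae^{\gamma\sup I}(\mu_n(I)+d)$ for $|I|\le3\eta$, where
$$A=\big(1-p_0+C\eta+C/\gamma+o(1)\big)\|x\|_\gamma+Cd .$$

Now let $|I|\le\eta$, and apply Lemma 1 in both orders with $\delta=Ae^{\gamma(\sup I+\eta)}$. By Step 1, $I'$ lies within $\eta$ of $I$. Therefore $|x^+(I)|\le\delta(\mu_n(I)+d)$. A longer interval splits into $O(1/\eta)$ such pieces, at the cost of a factor $1+O(d/\eta^2)$. Thus
$$\|x^+\|_\gamma\le(1+o(1))e^{\gamma\eta}A.$$
Choose $\gamma$ large and then $\eta$ small. We obtain $\|x^+\|_\gamma\le\kappa\|x\|_\gamma+Cd$ with $\kappa<1$. Iterating proves the proposition, with the first $m_1$ steps absorbed into $C$. ∎

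### C.4. Proof of Theorem 3

We first record the classical cube-root argument in the form we need.

**Lemma 3.** For each $n$, attach weights $0\le\omega_j\le C$ and errors $|\xi_j|\le C(1+N(\tau))$ to the visits, i.i.d. across participants. Suppose the visits and weights are independent of $N$, the errors are centered given the visits and weights, and $\xi_j=0$ when $\omega_j=0$. Suppose $E_t[\omega_j]$ is bounded away from zero, $g$ is continuous at $t_0$, and
$$E_t[\omega_j]\to\omega_0,\qquad E_t[\xi_j^2]\to s_0^2>0\qquad\text{as }(n,t)\to(\infty,t_0).$$
Let $f$ be the weighted isotonic regression of $\Lambda^*(T_j)+\xi_j/\omega_j$. If $t_n=t_0+o(n^{-1/3})$, then
$$n^{1/3}(f(t_n)-\Lambda^*(t_0))\xrightarrow{d}\big(4\lambda(t_0)s_0^2/(g(t_0)\omega_0^2)\big)^{1/3}\mathbb Z.$$

**Proof.** Write $g,\lambda$ for their values at $t_0$. Fix $x$ and put $z_n=\Lambda^*(t_0)+xn^{-1/3}$. Let $S_n(u)$ be $n^{-1/3}$ times the sum of $\xi_j+\omega_j(\Lambda^*(T_j)-z_n)$ over visits between $t_0$ and $t_0+un^{-1/3}$, with the sign reversed for $u<0$. The visits with fitted value at most $z_n$ are those up to the last minimizer $\hat u_n$ of $S_n$. So $f(t_n)\le z_n$ exactly when $\hat u_n$ is at least a quantity that is $o_P(1)$.

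The mean $ES_n(u)$ converges to $\omega_0g(\lambda u^2/2-xu)$ uniformly on compact sets, and it is at least $cu^2-C|u|$ everywhere. For $|u|\le r$, the centered process is $n^{1/6}$ times a sum of at most $k_0$ empirical processes over VC classes. Their envelopes have $L^2$ norm $O((rn^{-1/3})^{1/2})$. The expected supremum of such a process is at most a constant times that norm (van der Vaart and Wellner, 1996, Theorem 2.14.1). Hence $E\sup_{|u|\le r}|S_n-ES_n|\le C\sqrt r$. Markov's inequality on dyadic shells gives $\hat u_n=O_P(1)$.

A participant has two visits within $O(n^{-1/3})$ of $t_0$ with probability $O(n^{-2/3})$, so cross terms vanish from the limiting covariance. The fourth moment gives Lindeberg's condition. By the central limit theorem for classes changing with $n$ (ibid., Theorem 2.11.22), $S_n$ converges on compact sets to
$$s_0\sqrt g\,W(u)+\omega_0g(\lambda u^2/2-xu).$$
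This process has a unique minimizer, distributed as $x/\lambda+\{2s_0/(\omega_0\lambda\sqrt g)\}^{2/3}\mathbb Z$. The argmax theorem (ibid., Theorem 3.2.2) gives convergence of $\hat u_n$ to it. Since $\mathbb Z$ has a symmetric continuous law, the lemma follows. ∎

Choose $C_0$ so that $\kappa^{m_n}\le d$. Apply Proposition 1 on $[t_0-d,t_0]$ and $[t_0,t_0+d]$. By monotonicity,
$$\Lambda^\circ(t_0-d)-Cd\le\Lambda^{(m_n)}(t_0)\le\Lambda^\circ(t_0+d)+Cd.\tag{14}$$
Clipping is asymptotically irrelevant because $0<\Lambda^*(t_0)<U$. Since $d=o(n^{-1/3})$, Lemma 3 with $\omega_j=p(T_j)$ gives both sides of (14) the limit stated in Theorem 3. The middle term therefore has the same limit. The case $m_n=\infty$ follows by letting $m\to\infty$ in (14), using Theorem 2. ∎

## D. Proof of Theorem 4

Proposition 1 and (12) imply that $\check h=\check\Lambda-\Lambda^*$ tends to zero in probability, both in $L^1[\tau_0,\tau]$ and uniformly near $t_0$. Passing to subsequences, we may condition on the first group and assume that this convergence is deterministic. The second group has size $n(1+o(1))$.

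Let $\hat h=\hat\Lambda-\Lambda^*$ and $\xi_j'=v_j(\Delta N_j-\Delta\Lambda_j^*)-v_{j+1}(\Delta N_{j+1}-\Delta\Lambda^*_{j+1})$. The response at visit $j$, multiplied by $\omega_j$, equals
$$\omega_j\Lambda^*(T_j)+\xi'_j+z_j,\qquad z_j=v_j\hat h(T_{j-1})+v_{j+1}\hat h(T_{j+1}).$$
Recall that $\hat h(0)=0$. The vector $z$ has the same form as the last term of (2), with bounded coefficients. Its kernel is
$$b'(t,u)=\frac{q(u,t)+q(t,u)}{g(t)\max(|\check\Lambda(t)-\check\Lambda(u)|,c)}.$$
The supremum of $b'(t,\cdot)$ and its total variation are bounded uniformly in $t$ and $\check\Lambda$.

The proofs of (E3) and (9) did not use the restriction $l<j$. The proof of (13) also applies, with the supremum taken over all intervals. These bounds are uniform over $\Theta$, so we may apply them to $\hat h$:
$$\|z\|\le C\Big(\sqrt\sigma\,\|\hat h\|+d+\sup_I|\hat h(I)|\Big)\le Cd$$
with probability tending to one. The last step uses Proposition 1 and (12).

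Since $R_j\ge w_{jj}$, we have $E_t[\omega_j]\ge p_0/U$. As in (E1), it follows that $\omega(I)+d\asymp|I|+d$, and that $\omega(I)\asymp d$ when $|I|=d$. Lemma 1 with weights $\omega$ therefore gives the analogue of (14), comparing $\tilde\Lambda$ with the clipped weighted isotonic regression of $\Lambda^*(T_j)+\xi_j'/\omega_j$.

Finally, $|v_l-R_l/\Delta\Lambda_l^*|\le c^{-2}(|\check h(T_l)|+|\check h(T_{l-1})|)$, and the Poisson assumption gives
$$E_t[\xi_j'^2]=E_t\big[v_j^2\Delta\Lambda_j^*+v_{j+1}^2\Delta\Lambda_{j+1}^*\big].$$
By assumption 2, both $E_t[\omega_j]$ and $E_t[\xi_j'^2]$ differ from $H(t)$ by at most $C(|\check h(t)|+\int_{\tau_0}^\tau|\check h|)$. Lemma 3 applies with $\omega_0=s_0^2=H(t_0)$ and gives the stated limit. ∎
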